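# Finding the Distance to a Nonnegative Cone Takes Nearly 1/ε Rounds of Matrix–Vector Products, Even with Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many matrix–vector products are needed to find the Euclidean distance from a target to the cone generated by the columns of a nonnegative matrix. If the permitted error is $\varepsilon$ times the length of the target, every randomized algorithm needs $\Omega\big(1/(\varepsilon\sqrt{\log(1/\varepsilon)})\big)$ products on instances of size polynomial in $1/\varepsilon$. It needs this many sequential rounds even if it makes $\mathrm{poly}(1/\varepsilon)$ products in each round. The same instances give the same bound for packing and covering linear programs. This settles their randomized complexity, for which a nearly tight bound was known only for deterministic algorithms. The proof encodes a chain of pointers in subspaces that a nonnegative combination can decode but a few linear measurements cannot. A deterministic algorithm for the cone problem matches the lower bound.

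**Subject classifications:** Convex Cones; Nonnegative Least Squares; Packing and Covering; Oracle Complexity.

## 1 Introduction

Consider a target $\hat{\mathbf z}\in\mathbb R^n_+$ and a large number $m$ of points in $\mathbb R^n_+$, stored as the columns of a matrix $Y$. We ask how many multiplications by $Y$ and $Y^T$ are needed to find the distance from $\hat{\mathbf z}$ to the cone generated by these points, with error $\varepsilon\|\hat{\mathbf z}\|_2$.

Fattahi, Dasu and Ahmadi (2017) study this distance for an application in manufacturing, where the points are product configurations and the target is a demand forecast. They apply the Frank–Wolfe algorithm to a slice of the cone. For explicitly given points, an iteration costs a constant number of products, and the squared error after $k$ iterations is $\mathcal O(1/k)$, with a data-dependent constant that can be arbitrarily large. Diakonikolas, Li, Padmanabhan and Song (2022) remove such constants with a coordinate method. It performs the arithmetic of $\mathcal O(\log m+1/\varepsilon)$ products, but handles the points one at a time.

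Results on neighboring problems suggest that far fewer than $1/\varepsilon$ products might suffice. For the symmetric convex hull of points in the unit ball, the algorithm of Ouyang (2026) gives error $\varepsilon$ after $\mathcal O(\varepsilon^{-2/3})$ products. For matrix games with bounded entries, the deterministic complexity is $\varepsilon^{-2/3}$ up to logarithms (Kornowski and Shamir, 2026; Karmarkar, O'Carroll and Sidford, 2026).

The closest earlier work is that of Diakonikolas and Kornowski (2026) on packing and covering linear programs. They reach relative error $\varepsilon$ with $\mathcal O(\varepsilon^{-1}\log^2(mn/\varepsilon))$ products, and prove that *deterministic* algorithms need $\Omega(\varepsilon^{-1}\log(1/\varepsilon))$. Their adversary builds the matrix in response to the queries, so the argument does not cover randomized algorithms. For those, the best bound we know of has order $\varepsilon^{-2/3}$. It follows by shifting the entries in a recent lower bound for matrix games that they cite.

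In this paper, we prove that the exponent is $1$ for randomized algorithms, both for the distance to a cone and for packing and covering programs (Theorem 1). The bound applies to estimating the optimal value, and it applies to the number of rounds when many products are made in parallel. We then show that it is tight for the cone problem (Theorem 2).

The difficulty is nonnegativity. Randomized lower bounds usually hide a chain of variables by a random rotation, which creates negative entries. A chain of sparse or strongly correlated nonnegative columns does not work either, because a few random products expose all of its links at once. We instead let one column point to the next by lying in a particular subspace. The column looks like Gaussian noise under any small set of linear measurements that is not tailored to this subspace. Nevertheless, other generators of the cone can convert it into the name of the subspace with almost no loss.

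The construction draws on pointer chasing (Nisan and Wigderson, 1993) and the hidden matching problem (Bar-Yossef, Jayram and Kerenidis, 2004). Round-by-round arguments for parallel optimization go back to Nemirovski (1994). Truncated Gaussian likelihood ratios were used for matrix–vector queries by Simchowitz, El Alaoui and Recht (2018).

## 2 Problem Description

Let $Y\in\mathbb R_+^{n\times m}$ and $\mathbb Z:=\{Y\mathbf x:\mathbf x\ge\mathbf 0\}$. Our problem is
$$\mathscr P:\ \min_{\mathbf z\in\mathbb Z}\|\mathbf z-\hat{\mathbf z}\|_2,$$
and $\mathbf z^*$ denotes its solution.

An algorithm is given $n$, $m$ and $\hat{\mathbf z}$. It learns about $Y$ only through *products*. A right product returns $Y\mathbf v$ and a left product returns $Y^T\mathbf u$, exactly, for any real vector chosen by the algorithm. Products are grouped into *rounds*. The vectors of a round may depend on random bits and on the answers from earlier rounds. All other computation is free, subject only to measurability.

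The lower bound concerns a decision problem.

**Problem $\mathscr G_\varepsilon$.** Every column of $Y\in\mathbb R_+^{n\times m}$ sums to $1$, and one of the following holds. Decide which.

(a) $\mathbf 1\in\mathbb Z$.

(b) $\|\mathbf z-\mathbf 1\|_1\ge\varepsilon n$ for all $\mathbf z\in\mathbb Z$.

**Lemma 1.** *Let $0<\varepsilon<1$. Each of the following suffices to decide $\mathscr G_\varepsilon$:*

1. *the value of $\mathscr P$ for $\hat{\mathbf z}=\mathbf 1$, with additive error $\frac\varepsilon3\|\hat{\mathbf z}\|_2$;*
2. *the packing value $\max\{\mathbf 1^T\mathbf x: Y\mathbf x\le\mathbf 1,\ \mathbf x\ge\mathbf 0\}$, with relative error $\varepsilon/3$;*
3. *the covering value $\min\{\mathbf 1^T\mathbf x: Y\mathbf x\ge\mathbf 1,\ \mathbf x\ge\mathbf 0\}$, with relative error $\varepsilon/3$.*

*Proof.* We have $\mathbf 1^T\mathbf x=\mathbf 1^TY\mathbf x$. In case (a), the three values are therefore $0$, $n$ and $n$. In case (b), the distance is at least $\varepsilon\sqrt n$ by the Cauchy–Schwarz inequality. Moreover, a packing solution has value $n-\|Y\mathbf x-\mathbf 1\|_1\le(1-\varepsilon)n$, and a covering solution has value $n+\|Y\mathbf x-\mathbf 1\|_1\ge(1+\varepsilon)n$. The stated accuracies separate the two cases. $\Box$

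## 3 Solution Methodology

The following theorem is our main result.

**Theorem 1.** *Let $1\le r\le k$ be integers, and let*
$$\varepsilon=\frac1{300\,r\sqrt{\ln(100k)}}.$$
*There exist $n,m\le(100k)^{144}$ such that no randomized algorithm making at most $k$ products in at most $r$ rounds decides every $n\times m$ instance of $\mathscr G_\varepsilon$ with probability at least $2/3$.*

**Corollary 1.** *Fix $c\ge1$ and let $\varepsilon$ be small. Consider a randomized algorithm that makes at most $\varepsilon^{-c}$ products. Suppose that, with probability at least $2/3$, it finds the value of $\mathscr P$ within $\varepsilon\|\hat{\mathbf z}\|_2$, or the packing or covering value within relative error $\varepsilon$. Then it needs $\Omega\big(1/(\varepsilon\sqrt{c\log(1/\varepsilon)})\big)$ rounds on instances of size $\varepsilon^{-\mathcal O(c)}$. In particular, each of these tasks requires $\Omega\big(1/(\varepsilon\sqrt{\log(1/\varepsilon)})\big)$ products.*

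*Proof.* Take $k=\lceil\varepsilon^{-c}\rceil$ and $r=\lfloor 1/(900\varepsilon\sqrt{\ln(100k)})\rfloor$. The gap in Theorem 1 is then at least $3\varepsilon$, so Lemma 1 applies. For the last statement, take $c=1$ and note that $r$ products occupy at most $r$ rounds. $\Box$

To prove Theorem 1, we construct a random instance whose answer is determined by the end of a hidden path. We then show that an algorithm advances at most one step along this path per round.

### 3.1 The random instance

Define
$$N=r+1,\qquad q=(100k)^{12},\qquad d=q^2,\qquad K=q^{10},$$
$$\theta=q^{-1/4},\qquad L=6\sqrt{\ln q},\qquad \mu=\sqrt{2/\pi}.$$
Here $\mu$ is the mean absolute value of a standard normal variable. Note that $N\le2k$ and $1\le L\le45k$. For matrices, $\|\cdot\|$ is the spectral norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

**The codebook.** For each *label* $j\in\{1,\dots,K\}$, choose a uniform sign vector $\mathbf s^j\in\{\pm1\}^d$ and a uniform partition $\mathcal B_j$ of $\{1,\dots,d\}$ into $q$ blocks of size $q$. All choices are independent. For $B\in\mathcal B_j$, let $\mathbf s^{j,B}$ agree with $\mathbf s^j$ on $B$ and vanish elsewhere. Put
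$$\Sigma_j:=\sum_{B\in\mathcal B_j}\mathbf s^{j,B}(\mathbf s^{j,B})^T,\qquad E_j:=\Sigma_j-I.$$
Then $E_j$ has zero diagonal, $\|E_j\|\le q$, and $\|E_j\|_F^2\le q^3$.

**The hidden path.** Let $j_0=1$, and let $j_1,\dots,j_N$ be independent uniform labels. Given the codebook and the path, draw $X_1,\dots,X_N\in\mathbb R^{d\times K}$ with independent columns. Column $j_{t-1}$ of $X_t$ is the *planted* column
$$\mathbf p^t=\sum_{B\in\mathcal B_{j_t}}\gamma_{t,B}\,\mathbf s^{j_t,B},$$
where the $\gamma_{t,B}$ are independent standard normal variables. Its law is $\mathcal N(\mathbf 0,\Sigma_{j_t})$. Every other column has law $\mathcal N(\mathbf 0,I)$.

**The generators.** Take $2N+1$ groups of $d$ coordinates, named $C_0,S_1,C_1,\dots,S_N,C_N$. We describe a generator by a *signal* $\mathbf a$ and an *envelope* $\bar{\mathbf a}$ on these coordinates. The generator itself is
$$(\bar{\mathbf a}+\mathbf a,\ \bar{\mathbf a}-\mathbf a)\in\mathbb R^n,\qquad n=2(2N+1)d.$$
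It is nonnegative whenever $|\mathbf a|\le\bar{\mathbf a}$ entrywise. There are four types, listed below, where $1\le t\le N$ and unlisted entries are zero.

| Type | Indices | Signal $\mathbf a$ | Envelope $\bar{\mathbf a}$ |
|---|---|---|---|
| writer | $t,\ j$ | $-\mu\mathbf s^j$ on $C_{t-1}$; $X_t\mathbf e_j$ on $S_t$ | $\mu\mathbf 1$ on $C_{t-1}$; $L\mathbf 1$ on $S_t$ |
| reader | $t,\ j,\ B\in\mathcal B_j,\ \sigma=\pm1$ | $-\sigma\mathbf s^{j,B}$ on $S_t$; $\mathbf s^j/q$ on $C_t$ | $\lvert\mathbf a\rvert$ |
| sink | $j\le K/2$ | $-\mu\mathbf s^j$ on $C_N$ | $\lvert\mathbf a\rvert$ |
| filler | coordinate $l$, $\sigma=\pm1$ | $\sigma\theta\mathbf e_l$ | $\mathbf e_l$ |

The unscaled target $\hat{\mathbf z}^0$ has signal $-\mu\mathbf s^{j_0}$ on $C_0$, zero signal elsewhere, and envelope $2L$ on every coordinate.

To obtain $Y$, divide each row by the corresponding entry of $\hat{\mathbf z}^0$, so that the target becomes $\mathbf 1$. Then divide each column by its sum. Both copies of $S_t$ are divided by $2L$, so the entries of $X_t$ cancel in the column sums. All scaling factors are thus positive and depend only on the codebook. Consequently:

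> Given the codebook, a product with $Y$ can be computed from one product with each of $X_1,\dots,X_N$.

Counting the generators gives $n\le m\le5Nq^{11}\le q^{12}=(100k)^{144}$.

### 3.2 Example

We illustrate the readers with $q=2$. Suppose that label $j_t$ has signs $\mathbf s=(1,1,-1,1)$ and blocks $\{1,3\}$ and $\{2,4\}$. Coefficients $1.1$ and $-0.5$ give the planted column
$$\mathbf p^t=(1.1,\,-0.5,\,-1.1,\,-0.5).$$
Two readers, with weights $1.1$ and $0.5$, cancel this signal on $S_t$. On $C_t$ they leave $\frac12(1.1+0.5)\,\mathbf s=0.8\,\mathbf s$. Since $\mu\approx0.8$, writer $(t+1,j_t)$ with weight one nearly cancels this in turn, and it brings in the next planted column.

Reversing the sign of either coefficient leaves the output on $C_t$ unchanged. The cone therefore computes a sum of absolute values, which a linear measurement cannot do.

### 3.3 The end of the path determines the answer

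**Lemma 2.** *With probability at least $0.99$, the matrix $Y$ is an instance of $\mathscr G_\varepsilon$ in which (a) holds if $j_N\le K/2$ and (b) holds if $j_N>K/2$.*

*Proof.* Let $\boldsymbol\sigma^t$ be the sign vector of $\mathbf p^t$, and let $\mu_t:=\frac1q\sum_B|\gamma_{t,B}|$. Consider the following conditions, for all $t$.

1. Every entry of $X_t$ lies in $[-L,L]$.
2. $|\mu_t-\mu|\le\theta$.
3. $|(\mathbf s^j)^T\mathbf s^{j'}|\le\theta d$ for $j\ne j'$.
4. $|(\boldsymbol\sigma^t)^TX_t\mathbf e_j|\le\theta d$ for $j\ne j_{t-1}$.
5. $|(\boldsymbol\sigma^t)^T\mathbf s^{j,B}|\le\theta q$ for $j\ne j_t$ and $B\in\mathcal B_j$.

There are at most $q^{13}$ entries in condition 1, each standard normal, so it fails with probability at most $2q^{-5}$. By Chebyshev's inequality, condition 2 fails with probability at most $Nq^{-1/2}$.

Conditions 3–5 consist of at most $3q^{20}$ inequalities. Fix the path and the partitions. In each inequality, the second vector is independent of the first, so the inner product is a sum of $d$ or $q$ independent signs or standard normal variables. Each inequality thus fails with probability at most $2e^{-\theta^2q/2}=2e^{-\sqrt q/2}$.

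The total failure probability is below $0.01$. We assume conditions 1–5 from now on. Condition 1 gives $Y\ge0$.

*Case $j_N\le K/2$.* Give weight $1$ to each writer $(t,j_{t-1})$ and to sink $j_N$. Give weight $|\gamma_{t,B}|$ to each reader $(t,j_t,B,\operatorname{sign}\gamma_{t,B})$. The total signal equals the target signal on $C_0$, vanishes on each $S_t$, and equals $(\mu_t-\mu)\mathbf s^{j_t}$ on $C_t$ for $t\ge1$. The total envelope is at most $2L$ on each $S_t$ and at most $2$ on each $C_t$.

At coordinate $l$, let $b_l$ and $\bar b_l$ be the signal and envelope still needed to reach the target. On the groups $S_t$, we have $b_l=0$ and $\bar b_l\ge0$. On the groups $C_t$, we have $|b_l|\le\theta$ and $\bar b_l\ge2L-2\ge1$. Hence the weights $(\bar b_l\pm b_l/\theta)/2$ are nonnegative. With these weights, the two fillers at $l$ supply exactly what is needed. This proves (a).

*Case $j_N>K/2$.* Let $\mathbf w$ equal $\mathbf s^{j_t}$ on each $C_t$ and $\boldsymbol\sigma^t$ on each $S_t$. We claim that every generator satisfies
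$$\mathbf w^T\mathbf a\ge-\theta\|\bar{\mathbf a}\|_1.\tag{1}$$

- A writer has $\|\bar{\mathbf a}\|_1=(\mu+L)d$. If $j=j_{t-1}$, then $\mathbf w^T\mathbf a=(\mu_t-\mu)d\ge-\theta d$. Otherwise, conditions 3 and 4 give $\mathbf w^T\mathbf a\ge-(\mu+1)\theta d$.
- A reader has $\|\bar{\mathbf a}\|_1=2q$. If $j=j_t$, then $\mathbf w^T\mathbf a\ge-q+d/q=0$. Otherwise, conditions 3 and 5 give $\mathbf w^T\mathbf a\ge-2\theta q$.
- A sink has $j\ne j_N$, so condition 3 gives (1).
- A filler has $|\mathbf w^T\mathbf a|=\theta$ and $\|\bar{\mathbf a}\|_1=1$.

By (1), the vector $\boldsymbol\phi=(\theta\mathbf 1+\mathbf w,\ \theta\mathbf 1-\mathbf w)$ has a nonnegative inner product with every unscaled generator. On the other hand,
$$\boldsymbol\phi^T\hat{\mathbf z}^0=2d\big(2\theta L(2N+1)-\mu\big)\le-1.59\,d,$$
because $2\theta L(2N+1)\le450k^2/(100k)^3$. Since $\|\boldsymbol\phi\|_\infty\le1+\theta$, every point of the unscaled cone is at $\ell_1$ distance at least $1.5d$ from $\hat{\mathbf z}^0$.

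Row scaling divides this distance by at most $2L+1\le43\sqrt{\ln(100k)}$, and column scaling does not change the cone. Finally, $n\le10rd$. Hence every $\mathbf z\in\mathbb Z$ satisfies
$$\|\mathbf z-\mathbf 1\|_1\ge\frac{1.5\,n}{430\,r\sqrt{\ln(100k)}}\ge\varepsilon n.\qquad\Box$$

### 3.4 Detecting one planted column

The next lemma shows that a planted column can be noticed in only two ways. Either the right products put weight on its position, or the left products are correlated with its covariance. Put $\eta_0=q^{-1/3}$ and $\nu_0=q^{-6}$.

**Lemma 3.** *Fix an index $i$ and a symmetric matrix $E$ with $I+E\succeq0$, $\operatorname{tr}E=0$ and $\|E\|\le q$. Under $\mathsf P_0$, let $X\in\mathbb R^{d\times K}$ have independent $\mathcal N(\mathbf 0,I)$ columns. Under $\mathsf P_1$, change the law of column $i$ to $\mathcal N(\mathbf 0,I+E)$.*

*Suppose that a deterministic adaptive algorithm makes at most $k$ products with $X$. Let $P$ and $Q$ be the orthogonal projectors onto the spans of its left and right query vectors, and define*
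$$\eta:=\|PEP\|,\qquad \nu:=\|Q\mathbf e_i\|_2^2.$$
*Then the total variation distance between the two laws of its answers is at most*
$$\mathsf P_0(\eta>\eta_0)+\mathsf P_0(\nu>\nu_0)+4k\eta_0.$$

*Proof.* We first express the answers as scalar observations. By Gram–Schmidt, we may assume that the left query vectors are orthonormal, and likewise the right ones. Let $P'$ and $Q'$ be the projectors just before a given query. The new information in a left query $\mathbf u$ is $\mathbf u^TX(I-Q')$. In a right query $\mathbf v$, it is $(I-P')X\mathbf v$.

Expand these vectors in orthonormal bases of the ranges of $I-Q'$ and $I-P'$. The answers are then equivalent to a sequence $\boldsymbol\zeta$ of scalars $\zeta_s=\langle F_s,X\rangle$, where the matrices $F_s$ are orthonormal and each is determined by the earlier scalars. The projector onto their final span is
$$M\mapsto PM+(I-P)MQ.$$
Under $\mathsf P_0$, each $\zeta_s$ is standard normal given its predecessors.

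Let $A$ be the matrix with columns $F_s\mathbf e_i$, and put $D:=A^TEA$. Applying the projector to $M=\mathbf x\mathbf e_i^T$ shows that $\|A^T\mathbf x\|_2^2=\|P\mathbf x\|_2^2+\nu\|(I-P)\mathbf x\|_2^2$. Thus
$$R:=AA^T=P+\nu(I-P).$$

Call a sequence of answers *good* if $\eta\le\eta_0$ and $\nu\le\nu_0$. The nonzero eigenvalues of $D$ are those of $R^{1/2}ER^{1/2}$, and $\|R^{1/2}-P\|\le\sqrt\nu$. Hence a good sequence satisfies
$$\|D\|\le\eta+2q\sqrt\nu\le\tfrac12,\qquad \operatorname{tr}D=(1-\nu)\operatorname{tr}(PEP)+\nu\operatorname{tr}E\le k\eta_0.\tag{2}$$

We next compute the likelihood ratio. If the $F_s$ were fixed in advance, then $\boldsymbol\zeta$ would have law $\mathcal N(\mathbf 0,I+D)$ under $\mathsf P_1$. Since $F_s$ depends only on earlier observations, the conditional law of $\zeta_s$ given those observations is the same as in the fixed experiment. On a good sequence, $I+D\succ0$, so all these conditional laws have densities. Their product is the $\mathcal N(\mathbf 0,I+D)$ density. The likelihood ratio $\Lambda$ of $\mathsf P_1$ to $\mathsf P_0$ on good sequences is therefore given by
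$$\ln\Lambda=-\tfrac12\ln\det(I+D)+\tfrac12\boldsymbol\zeta^T\big(I-(I+D)^{-1}\big)\boldsymbol\zeta .$$
For $|x|\le\frac12$, we have $\ln(1+x)\le x$ and $1-\frac1{1+x}\ge x-2x^2$. With $\mathbf g:=A\boldsymbol\zeta$, it follows that
$$-\ln\Lambda\le\tfrac12\operatorname{tr}D-\tfrac12\mathbf g^TE\mathbf g+\|R^{1/2}E\mathbf g\|_2^2.\tag{3}$$

Write $\mathbf g=\mathbf g'+\mathbf g''$, where the two terms collect the contributions of the left and right queries. Let $a=\|\mathbf g'\|_2$ and $b=\|\mathbf g''\|_2$.

A left query contributes $\big(\mathbf u^TX(I-Q')\mathbf e_i\big)\mathbf u$. Under $\mathsf P_0$, its coefficient has conditional second moment at most $1$. Therefore,
$$P\mathbf g'=\mathbf g',\qquad \mathbb E_0[a^2]\le k.\tag{4}$$
A right query contributes $v_i(I-P')X\mathbf v$, and the numbers $v_i^2$ sum to $\nu$ over these queries. By Cauchy–Schwarz, $b^2\le\nu\sum_{\mathbf v}\|(I-P')X\mathbf v\|_2^2$. Each summand has conditional mean at most $d$. Therefore,
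$$\mathbb E_0[b^2\,1_{\rm good}]\le\nu_0dk=kq^{-4}.\tag{5}$$

On good sequences, $P\mathbf g'=\mathbf g'$ gives
$$|\mathbf g^TE\mathbf g|\le\eta_0a^2+2qab+qb^2\le2\eta_0a^2+(q^2/\eta_0+q)b^2,$$
$$\|R^{1/2}E\mathbf g\|_2\le(\eta+q\sqrt\nu)a+qb\le2\eta_0a+qb.$$
Substituting these bounds and (2) into (3), and using $\eta_0\le1/8$, we obtain
$$-\ln\Lambda\le\tfrac12k\eta_0+2\eta_0a^2+(q^2/\eta_0)b^2.$$
Since $1-\Lambda\le-\ln\Lambda$, inequalities (4) and (5) yield
$$\mathbb E_0[(1-\Lambda)_+1_{\rm good}]\le\tfrac52k\eta_0+kq^{-5/3}\le4k\eta_0.$$
For any event, its probability under $\mathsf P_0$ exceeds that under $\mathsf P_1$ by at most this quantity plus $\mathsf P_0(\text{not good})$. $\Box$

The last lemma shows that no small set of left queries is correlated with many labels, even if it is chosen with knowledge of the codebook.

**Lemma 4.** *Let $P$ be a random orthogonal projector of rank at most $k$, which may depend on the codebook. Let $j$ be a uniform label independent of the pair consisting of $P$ and the codebook. Then $\mathbb E\|PE_jP\|^2\le3k^2/q$.*

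*Proof.* Two distinct coordinates share a block of $\mathcal B_1$ with probability $1/(q+1)$. The products $s^1_as^1_b$, for $a<b$, are orthonormal random variables. Hence every fixed matrix $M$ satisfies
$$\mathbb E\langle E_1,M\rangle^2=\frac1{q+1}\sum_{a<b}(M_{ab}+M_{ba})^2\le\frac2q\|M\|_F^2.$$
Thus the matrix $\Gamma:=\frac1K\sum_{l=1}^K\operatorname{vec}(E_l)\operatorname{vec}(E_l)^T$ has $\|\mathbb E\Gamma\|\le2/q$. It is an average of $K$ independent matrices of Frobenius norm at most $q^3$, so $\mathbb E\|\Gamma-\mathbb E\Gamma\|_F\le q^3/\sqrt K$. Therefore $\mathbb E\|\Gamma\|\le3/q$.

For an orthonormal basis $(\mathbf u_a)$ of the range of $P$,
$$\frac1K\sum_l\|PE_lP\|_F^2=\sum_{a,b}\frac1K\sum_l\langle E_l,\mathbf u_a\mathbf u_b^T\rangle^2\le k^2\|\Gamma\|.$$
Taking expectations proves the lemma. $\Box$

### 3.5 Proof of Theorem 1

Suppose that such an algorithm exists. Extend it to all real matrices, stopping it if it would exceed $k$ products or $r$ rounds. By Lemma 2, it determines whether $j_N\le K/2$ with probability at least $0.99\cdot\frac23=0.66$. Fix its random bits so that this remains true. The algorithm is now deterministic.

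For $0\le t\le N$, define a distribution $\mathsf H_t$ as follows. Draw the codebook and the whole path as before, but plant columns only in $X_1,\dots,X_t$. The remaining matrices are standard Gaussian. Thus $\mathsf H_N$ is our instance. Under $\mathsf H_t$, the labels $j_{t+1},\dots,j_N$ are independent of the codebook and all answers taken together.

Let $\mathcal T_s$ consist of the codebook, the path, and the answers of the first $s$ rounds. Let $\delta_t$ be the total variation distance between the laws of $\mathcal T_{t-1}$ under $\mathsf H_{t-1}$ and $\mathsf H_t$. Clearly $\delta_1=0$. We claim that
$$\delta_t\le\delta_{t-1}+8k^2q^{-1/3},\qquad 2\le t\le N.\tag{6}$$

Condition on the codebook, the path, and all $X_s$ with $s\ne t$. These have the same joint law under $\mathsf H_{t-1}$ and $\mathsf H_t$. The first $t-1$ rounds can then be simulated by a deterministic algorithm making at most $k$ products with $X_t$. Apply Lemma 3 with $i=j_{t-1}$ and $E=E_{j_t}$, and average over the conditioning. This gives
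$$\delta_t\le\mathsf H_{t-1}\big(\|PE_{j_t}P\|>\eta_0\big)+\mathsf H_{t-1}\big(\|Q\mathbf e_{j_{t-1}}\|_2^2>\nu_0\big)+4k\eta_0.\tag{7}$$
Here $P$ and $Q$ describe the queries of the first $t-1$ rounds. They are therefore determined by the codebook and the answers of the first $t-2$ rounds.

Under $\mathsf H_{t-1}$, the label $j_t$ is independent of $P$ and the codebook. By Lemma 4 and Markov's inequality, the first term of (7) is at most $3k^2/(q\eta_0^2)=3k^2q^{-1/3}$.

The event in the second term is determined by $\mathcal T_{t-2}$. Its probability therefore changes by at most $\delta_{t-1}$ when $\mathsf H_{t-1}$ is replaced by $\mathsf H_{t-2}$. Under $\mathsf H_{t-2}$, the label $j_{t-1}$ is uniform and independent of $Q$, so $\mathbb E\|Q\mathbf e_{j_{t-1}}\|_2^2\le k/K$. Hence the second term is at most
$$\delta_{t-1}+k/(K\nu_0)=\delta_{t-1}+kq^{-4}.$$
This proves (6).

Summing (6) gives $\delta_N\le16k^3/(100k)^4<0.01$. The algorithm stops after $N-1$ rounds, so $\mathcal T_{N-1}$ determines whether it is correct. Under $\mathsf H_{N-1}$, its output is independent of $j_N$, and it is correct with probability $1/2$. Under $\mathsf H_N$, it is therefore correct with probability less than $0.51$. This contradicts the bound $0.66$. $\Box$

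## 4 A Matching Algorithm

For packing and covering programs, the algorithm of Diakonikolas and Kornowski (2026) shows that Corollary 1 is tight up to logarithms. We now show the same for $\mathscr P$. Let $\ell:=3+\ln(mn)$.

**Theorem 2.** *For $Y\ge0$ and $0<\varepsilon<1$, a deterministic algorithm finds $\mathbf x\ge\mathbf 0$ with $\|Y\mathbf x-\mathbf z^*\|_2\le\varepsilon\|\mathbf z^*\|_2$ using $\mathcal O\big(\varepsilon^{-1}\ell^{3/2}\log(\ell/\varepsilon)\big)$ products. It performs $\mathcal O(m+n)$ further arithmetic operations and real powers per product.*

Since $\|\mathbf z^*\|_2\le\|\hat{\mathbf z}\|_2$, one more product gives the distance within $\varepsilon\|\hat{\mathbf z}\|_2$.

We use accelerated dual averaging (Nesterov, 2005; Tseng, 2008). As in Sherman (2017) and Diakonikolas and Kornowski (2026), the regularizer depends on the matrix and is minimized by a fast inner iteration. Our inner iteration is a variant of the multiplicative update of Lee and Seung (2001), analyzed with a logarithmic potential in the manner of Eggermont (1990).

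Using the product $Y^T\mathbf 1$, discard the zero columns and scale the others to have sum $1$. Define
$$\beta=1/\ell,\qquad \alpha=1-\beta,\qquad \boldsymbol\rho=Y\mathbf 1,\qquad W_{ji}=\rho_j^{\beta/\alpha}Y_{ji},$$
$$\|\mathbf x\|_\star^2:=\sum_j\Big(\sum_iW_{ji}|x_i|^{1/\alpha}\Big)^{2\alpha},\qquad h(\mathbf x):=\tfrac12\|\mathbf x\|_\star^2 .$$
A product with $W$ costs one product with $Y$. Powers of vectors are taken entrywise.

**Lemma 5.** *The function $h$ is $\beta$-strongly convex with respect to $\|\cdot\|_\star$. Moreover, $\|Y\mathbf x\|_2\le\|\mathbf x\|_\star$ for all $\mathbf x$, and $\|\mathbf x\|_\star\le e\|Y\mathbf x\|_2$ for $\mathbf x\ge\mathbf 0$.*

*Proof.* For $1<s\le2$, the function $\frac12\|\cdot\|_s^2$ is $(s-1)$-strongly convex with respect to $\|\cdot\|_s$ (Ball, Carlen and Lieb, 1994). Apply this with $s=1/\alpha$ to each vector $(W_{ji}^\alpha x_i)_i$, and sum over $j$. Since $s-1\ge\beta$, the first claim follows.

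Hölder's inequality gives $|(Y\mathbf x)_j|\le\rho_j^\beta(\sum_iY_{ji}|x_i|^{1/\alpha})^\alpha$, which proves the second claim.

For $\mathbf x\ge\mathbf 0$ and $\mathbf z=Y\mathbf x$, Hölder's inequality also gives
$$\|\mathbf x\|_\star^2\le\|\mathbf x\|_\infty^{2\beta}\sum_j\rho_j^{2\beta}z_j^{2\alpha}\le(\|\mathbf x\|_\infty\|\boldsymbol\rho\|_2)^{2\beta}\|\mathbf z\|_2^{2\alpha}.$$
Now use $\|\boldsymbol\rho\|_2\le m$, $\|\mathbf x\|_\infty\le\|\mathbf z\|_1\le\sqrt n\|\mathbf z\|_2$, and $(m\sqrt n)^\beta\le e$. $\Box$

**Lemma 6.** *Let $\mathbf c\in\mathbb R^m$ and $0<\tau<1$, and let $\bar{\mathbf u}$ minimize $h(\mathbf u)-\mathbf c^T\mathbf u$ over $\mathbf u\ge\mathbf 0$. A feasible point whose value is within $\tau h(\bar{\mathbf u})$ of the minimum can be found with $\mathcal O(\ell\log(\ell/\tau))$ products.*

*Proof.* Coordinates with $c_i\le0$ can be set to zero, so we work on the remaining ones. If none remain, we return $\mathbf 0$.

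Let $p=2\alpha\in(1,2)$ and $G(\boldsymbol\xi)=\mathbf c^T\boldsymbol\xi^\alpha$. If $\boldsymbol\xi\ge\mathbf 0$ and $\|W\boldsymbol\xi\|_p=1$, then $\|\boldsymbol\xi^\alpha\|_\star=1$. The best multiple of $\boldsymbol\xi^\alpha$ is then $\mathbf u=G(\boldsymbol\xi)\boldsymbol\xi^\alpha$, with value $-\frac12G(\boldsymbol\xi)^2$. Hence it suffices to maximize $G$ subject to $\|W\boldsymbol\xi\|_p=1$. Let $\boldsymbol\xi^*$ be a maximizer and $G^*$ its value, so that $h(\bar{\mathbf u})=\frac12(G^*)^2$.

Define $\mathbf g(\boldsymbol\xi)=W^T(W\boldsymbol\xi)^{p-1}$. On the constraint set, $\boldsymbol\xi^T\mathbf g(\boldsymbol\xi)=1$. We have $\boldsymbol\xi^*>\mathbf 0$, because $t^\alpha$ has infinite slope at zero. The Lagrange condition is therefore
$$c_i=G^*(\xi_i^*)^\beta g_i^*,\qquad \mathbf g^*:=\mathbf g(\boldsymbol\xi^*).\tag{8}$$
The numbers $\omega_i:=\xi_i^*g_i^*$ sum to $1$. Put $V(\boldsymbol\xi):=\sum_i\omega_i\ln(\xi_i^*/\xi_i)$. By (8) and Jensen's inequality, every positive feasible $\boldsymbol\xi$ satisfies
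$$1\ge G(\boldsymbol\xi)/G^*=\sum_i\omega_i(\xi_i/\xi_i^*)^\alpha\ge e^{-\alpha V(\boldsymbol\xi)}.$$
Thus $V(\boldsymbol\xi)\ge0$, and the error of the corresponding $\mathbf u$ is at most $2V(\boldsymbol\xi)h(\bar{\mathbf u})$.

Start from the feasible multiple of $\mathbf 1$. We have $\|W\mathbf 1\|_p\le m^{1/\alpha}$. Also, $W_{ji}\ge Y_{ji}^{1/\alpha}$ gives $\|W\mathbf e_i\|_p\ge n^{-1/(2\alpha)}$, and hence $\xi_i^*\le n^{1/(2\alpha)}$. The initial value of $V$ is therefore at most $2\ell$.

From a positive feasible $\boldsymbol\xi$, with $\mathbf g=\mathbf g(\boldsymbol\xi)$, move to
$$\boldsymbol\xi^+=\tilde{\boldsymbol\xi}/\lambda,\qquad \tilde\xi_i=\Big(\frac{c_i\xi_i}{G^*g_i}\Big)^{1/(1+\beta)},\qquad \lambda=\|W\tilde{\boldsymbol\xi}\|_p .$$
The unknown $G^*$ cancels in $\boldsymbol\xi^+$, so the step can be computed with $\mathcal O(1)$ products. Apply Jensen's inequality first within each row of $W$, and then with the weights $\xi_ig_i$:
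$$\lambda^p\le\sum_i\xi_ig_i(\tilde\xi_i/\xi_i)^p\le\Big(\sum_ig_i\tilde\xi_i^2/\xi_i\Big)^{p/2}=\big(G(\tilde{\boldsymbol\xi})/G^*\big)^{p/2}\le\lambda^{\alpha p/2}.$$
Thus $\lambda\le1$ and $V(\boldsymbol\xi^+)\le V(\tilde{\boldsymbol\xi})$. By (8),
$$(1+\beta)V(\tilde{\boldsymbol\xi})=V(\boldsymbol\xi)+\sum_i\omega_i\ln\frac{g_i}{g_i^*}\le V(\boldsymbol\xi)+\ln(\mathbf g^T\boldsymbol\xi^*)\le V(\boldsymbol\xi).$$
The last step holds because $\mathbf g^T\boldsymbol\xi^*\le\|W\boldsymbol\xi\|_p^{p-1}\|W\boldsymbol\xi^*\|_p=1$. Hence $V\le\tau/2$ after $\lceil2\ell\ln(4\ell/\tau)\rceil$ steps. $\Box$

*Proof of Theorem 2.* Let $f(\mathbf x)=\frac12\|Y\mathbf x-\hat{\mathbf z}\|_2^2$. Choose $\mathbf x^*\ge\mathbf 0$ with $Y\mathbf x^*=\mathbf z^*$, and write $h^*=h(\mathbf x^*)$. Set
$$T=\lceil14\sqrt\ell/\varepsilon\rceil,\qquad \tau=\frac\beta{8T},\qquad a_t=\frac{\beta t}4,\qquad A_t=\sum_{s\le t}a_s=\frac{\beta t(t+1)}8.$$
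Start with $\mathbf x_0=\mathbf u_0=\mathbf 0$ and $\Phi_0=h$. For $t=1,\dots,T$, perform three steps.

1. Let $f_t$ be the linearization of $f$ at $(A_{t-1}\mathbf x_{t-1}+a_t\mathbf u_{t-1})/A_t$, and put $\Phi_t=\Phi_{t-1}+a_tf_t$.
2. Compute an approximate minimizer $\mathbf u_t\ge\mathbf 0$ of $\Phi_t$ by Lemma 6.
3. Put $\mathbf x_t=(A_{t-1}\mathbf x_{t-1}+a_t\mathbf u_t)/A_t$.

The total cost is as stated. Let $\bar{\mathbf u}_t$ be the exact minimizer of $\Phi_t$ over $\mathbb R^m_+$, and define $\Delta_t:=A_tf(\mathbf x_t)-\Phi_t(\bar{\mathbf u}_t)$. Then $\Delta_0=0$. Strong convexity and $\Phi_t(\mathbf x^*)\le h^*+A_tf(\mathbf x^*)$ give
$$A_t\big(f(\mathbf x_t)-f(\mathbf x^*)\big)+\tfrac\beta2\|\mathbf x^*-\bar{\mathbf u}_t\|_\star^2\le h^*+\Delta_t.\tag{9}$$
In particular,
$$h(\bar{\mathbf u}_t)\le2h^*+\|\mathbf x^*-\bar{\mathbf u}_t\|_\star^2\le\tfrac2\beta(2h^*+\Delta_t).\tag{10}$$

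Since $f$ is a convex quadratic and $a_t^2/A_t\le\beta/2$, Lemma 5 yields
$$A_tf(\mathbf x_t)\le A_{t-1}f(\mathbf x_{t-1})+a_tf_t(\mathbf u_t)+\tfrac\beta4\|\mathbf u_t-\mathbf u_{t-1}\|_\star^2.$$
By strong convexity and Lemma 6, the last term is at most
$$\tfrac\beta2\|\mathbf u_t-\bar{\mathbf u}_{t-1}\|_\star^2+\tfrac\beta2\|\mathbf u_{t-1}-\bar{\mathbf u}_{t-1}\|_\star^2\le\Phi_{t-1}(\mathbf u_t)-\Phi_{t-1}(\bar{\mathbf u}_{t-1})+\tau h(\bar{\mathbf u}_{t-1}).$$
Also $\Phi_t(\mathbf u_t)\le\Phi_t(\bar{\mathbf u}_t)+\tau h(\bar{\mathbf u}_t)$. Together, these inequalities give
$$\Delta_t\le\Delta_{t-1}+\tau h(\bar{\mathbf u}_{t-1})+\tau h(\bar{\mathbf u}_t).$$
Substituting (10), we obtain
$$\Big(1-\frac1{4T}\Big)(2h^*+\Delta_t)\le\Big(1+\frac1{4T}\Big)(2h^*+\Delta_{t-1}).$$
Hence $2h^*+\Delta_T\le2e^{2/3}h^*\le4h^*$. Finally, the optimality of $\mathbf z^*$, inequality (9) and Lemma 5 give
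$$\|Y\mathbf x_T-\mathbf z^*\|_2^2\le2\big(f(\mathbf x_T)-f(\mathbf x^*)\big)\le\frac{6h^*}{A_T}\le\frac{24e^2\ell}{T^2}\|\mathbf z^*\|_2^2\le\varepsilon^2\|\mathbf z^*\|_2^2.\qquad\Box$$

## 5 Conclusions

Up to logarithmic factors, finding the Euclidean distance to a cone of nonnegative points takes $1/\varepsilon$ matrix–vector products, and so does solving a packing or covering program. Neither randomization nor polynomially many parallel products improves the exponent.

Three limitations remain. The logarithmic factors in our bounds do not match. The lower bound counts products and rounds, so it does not bound the arithmetic of algorithms with other access to the entries. Finally, the hard generators are real vectors. This is unavoidable with exact answers, because one product with $(1,2,4,\dots)$ determines a binary matrix. Whether Theorem 1 holds for binary configurations when queries have bounded precision is open.
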